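# On continuation and nonlinear feedback for linear plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix a controllable linear plant with $n$ states and $m$ inputs, and consider the static state feedbacks that render the origin globally asymptotically stable. The linear ones form a contractible set. We study the nonlinear ones by means of a homotopy principle for self-similar feedbacks, that is, Lipschitz feedbacks commuting with a dilation. Once enough integrators are added at the inputs, every self-similar deformation of the closed-loop vector field that creates no equilibria can be followed by feedback. It follows that, for $n\ge 3m+4i+10$, the $i$-th homotopy group of the space of all continuous stabilizing feedbacks surjects onto an explicit group depending only on $i$ and $m$. For $m=1$ this is the $(i+1)$-st stable homotopy group of spheres. For $n\ge6$ we also classify self-similar stabilizing feedbacks up to continuation, allowing $n+m+6$ added integrators and a power of the dilation. The only invariants are a sign for $m=1$ and a rotation number for $m=2$; for $m\ge3$ there is none.

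## I. Introduction

A stabilizing feedback must, before anything else, avoid spurious equilibria. It has long been known that this modest requirement has topological consequences [1]. In this work we ask to what extent it also governs *continuation*: when can one stabilizing feedback be deformed into another without ever losing stability?

For vector fields, the question goes back to Conley [2, p. 83]. Jongeneel and Schwan [3] showed that a convex Lyapunov function provides a stability-preserving homotopy to $\dot x=-x$. Jongeneel [4] removed convexity at the level of semiflows. Kvalheim [5] then proved that, for $n\ne4,5$, the space of smooth globally asymptotically stable vector fields on $\mathbb R^n$ is path-connected and simply connected, and identified its weak homotopy type.

These results deform the vector field freely. In policy optimization, one of the main motivations of [3], the plant is fixed and only the feedback can move. For a linear plant, the stabilizing linear gains form a contractible set [6]. A $C^1$ stabilizing feedback $k$ with a Hurwitz linearization is joined to that set by $k(\lambda x)/\lambda$, $\lambda\downarrow0$. For nonlinear plants, obstructions to uniting two controllers are known [7]. Here we keep the plant linear and allow feedbacks that are not differentiable at the origin.

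Our main results, Theorems III.1 and IV.1, concern self-similar feedbacks and allow integrators to be added at the inputs. They say that the plant then constrains continuation *only* through its equilibria. We draw two conclusions.

- With no integrators added, the space of all stabilizing feedbacks of a plant of high order has nontrivial homotopy classes that vanish in the space of stable vector fields (Theorem IV.2). For one input, every stable homotopy group of spheres of positive degree occurs as a quotient once the order is high enough.
- After adding integrators, self-similar stabilizing feedbacks can be classified completely (Theorem IV.3).

The proof borrows several classical ideas: adding integrators [8], embedding a flow through the derivatives of a generic output [9], [10], Gramian-based gains [11] and damping feedback [12]. The language of formal solutions is Gromov's [13].

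We first fix the setting. Section II introduces the invariants, Section III lifts homotopies of vector fields to feedbacks, and Section IV derives the continuation results. Section V concludes.

***Notation:*** For a vector field $Z$ and a function $f$, $Zf$ is the Lie derivative. We write $Z\oplus(-C)$ for $(x,v)\mapsto(Z(x),-Cv)$. *Smooth* means $C^\infty$ away from the origin, and a *cutoff* is a smooth function with values in $[0,1]$.

### A. Linear plants

A *plant* $\Sigma$ is a controllable system $\dot x=Ax+Bu$ on $\mathbb R^n$, where $B=(b_1,\dots,b_m)$ has rank $m$. Linear feedback transformations do not affect the spaces studied below. Hence we use the Brunovský form
$$y_j^{(n_j)}=u_j,\qquad j=1,\dots,m,$$
in which $x$ lists the derivatives $y_j^{(l)}$ with $l<n_j$. A feedback $k$ gives the *closed-loop field* $F_k(x)=Ax+Bk(x)$. We repeatedly use the following fact.

**(C)** The linearization of $\Sigma$ along an orbit of a smooth closed-loop field differs from $(A,B)$ by a time-varying feedback. It is therefore controllable on every time interval.

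### B. Stability

A continuous vector field is ***stable*** if it has unique forward solutions and the origin is globally asymptotically stable. It is ***nonsingular*** if it has no zero outside the origin. Let $\mathcal V(n)$ be the space of stable fields on $\mathbb R^n$, and $\mathcal S(\Sigma)$ the space of feedbacks with $F_k\in\mathcal V(n)$. Both carry the compact-open topology.

Fix $\Lambda>1$. A Lipschitz map $f$ is ***self-similar*** if $f(\Lambda x)=\Lambda f(x)$. Linear maps and ReLU networks without biases are examples. The subscript in $\mathcal V_\Lambda(n)$ and $\mathcal S_\Lambda(\Sigma)$ indicates self-similar elements.

A self-similar field descends to the compact manifold
$$Q_n=(\mathbb R^n\setminus\{0\})/(x\sim\Lambda x).$$
On $Q_n$ we abbreviate the input fields $|x|B$ to $B$. Halving the norm at a given time is an open condition, so compactness gives the following.

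**(S)** If all orbits in a compact invariant subset of $Q_n$ tend to the origin of $\mathbb R^n$, they do so at a uniform exponential rate. Orbits approaching that subset in $Q_n$ tend to the origin too.

In particular, stable self-similar fields are globally exponentially stable. Stability and nonsingularity are open conditions on self-similar fields, so compact families can be assumed smooth.

We need three standard facts on flows.

- A *trap* is a compact domain on whose boundary the field points strictly inward. An attractor has traps that are arbitrarily small, and traps that exhaust its basin [14].
- Let $\operatorname{Inv}(\Omega)$ be the union of the complete orbits in a trap $\Omega$. Disjoint compact invariant sets $(M,R)$ *split* $\operatorname{Inv}(\Omega)$ if all its other orbits run from $R$ to $M$. Every orbit in $\Omega$ then tends to $M$ or to $R$ [2].
- For all $C^0$-close fields, $\operatorname{Inv}(\Omega)$ is split by the maximal invariant sets in prescribed small neighbourhoods of $M$ and $R$ [2].

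An invariant submanifold is *exponentially attracting* if the linearized flow on its normal bundle decays exponentially. A self-similar field $Z$ on $\mathbb R^N$ ***reduces to*** a self-similar field $X$ on $\mathbb R^n$ if:

1. a smooth self-similar embedding $\mathbb R^n\setminus\{0\}\to\mathbb R^N\setminus\{0\}$ carries $X$ to $Z$;
2. its image in $Q_N$, called the *sheet*, is exponentially attracting, and $Z$ is smooth near it;
3. every orbit that is not attracted to the sheet tends to the origin.

In that case $Z$ is nonsingular exactly when $X$ is. By (S), $Z$ is stable exactly when $X$ is. Splitting the sheet into an attractor and its dual repeller shows that reduction is transitive.

### C. On adding integrators

Adding an integrator to the $j$-th input makes $v=u_j$ a state of a new plant $\Sigma^+$. A feedback $k$ extends to a feedback $k^+$ for $\Sigma^+$: keep the other inputs and set $\dot v=C(k_j(x)-v)$, with a large gain $C$. For $t\in[0,1]$, let $H_t$ be the field
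$$\dot x=F_k(x)+t\,b_je,\qquad \dot v=-Ce,\qquad e=v-tk_j(x).\tag{1}$$
Then $H_1=F_{k^+}$ and $H_0=F_k\oplus(-C)$.

**Lemma I.1 (High gain).** *Let $k$ range over a compact smooth family of self-similar feedbacks. The following hold for all sufficiently large $C$.*

*(i) $H_t$ is nonsingular if $F_k$ is, and stable if $F_k$ is.*

*(ii) A homotopy that preserves (i) and fixes $H_0$ corrects each $H_t$ so that it reduces to $F_k$, with sheet $\{e=0\}$. It moves $H_1$ through closed-loop fields to a smooth one.*

*(iii) Fix in advance a compact subset of $Q_{n+1}\cap\{x\neq0\}$ that projects into the basin of an attractor of $F_k$ in $Q_n$. Under the corrected $H_1$, this set lies in the basin of the copy of that attractor in the sheet.*

*Proof.* Let $\chi$ be a cutoff on $Q_{n+1}$ that equals $1$ for $|e|\le|x|$ and $0$ for $|e|\ge2|x|$. The correction adds $t\chi\langle\nabla k_j,\dot x\rangle$ to $\dot v$, so that $\dot e=-Ce$ where $|e|\le|x|$. With any fraction of this term,
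$$\tfrac{d}{dt}|e|\le-C|e|+c\,(|x|+|e|),$$
where $c$ does not depend on $C$.

Given $\eta>0$ and large $C$, the cone $\{|e|\le\eta|x|\}$ is therefore a trap in $Q_{n+1}$. Inside it, $\dot x=F_k(x)+O(\eta|x|)$. Outside it, $|e|$ is comparable to $|(x,v)|$ and decays at rate at least $C/2$. Orbits from a compact subset of $\{x\ne0\}$ reach the cone in time $O(1/C)$. These observations give (i)–(iii), except for smoothness. The remaining lack of smoothness is at $x=0$ and is removed by an arbitrarily small change there. ∎

The homotopy class of $k^+$ does not depend on the large gain. When several integrators are added, the gains are chosen one after another, and we keep the notation $\Sigma^+$ and $k^+$.

## II. Topological perspective on equilibria

A stable field $X$ with flow $\varphi$ is joined to $-\mathrm{id}$ by the nonsingular fields
$$x\mapsto(1+1/t)(\varphi^t(x)-x),\qquad t\in[0,\infty].\tag{2}$$
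This homotopy is classical; see [5] for its parametric use and history. It depends continuously on $X\in\mathcal V(n)$. At $t=\infty$ this holds because small traps around the origin persist under perturbation.

Let $\Phi(\Sigma)$ be the space of pairs consisting of a continuous map $k:\mathbb S^{n-1}\to\mathbb R^m$ and a path of maps $\mathbb S^{n-1}\to\mathbb R^n\setminus\{0\}$ from $F_k$ to $-\mathrm{id}$. Restricting (2) to the unit sphere defines
$$\tau:\mathcal S(\Sigma)\to\Phi(\Sigma).$$
We use a linear stabilizing feedback as base point.

Let $G_n$ be the space of degree-one self-maps of $\mathbb S^{n-1}$. Suspension gives inclusions $G_m\subset G_n$, with union $G$. For $j\ge1$, the group $\pi_j(G)$ is the stable homotopy group of spheres $\pi_j^s$. These groups are finite, and $\pi_1^s=\pi_2^s=\mathbb Z/2$. The map $\pi_j(G_n)\to\pi_j(G)$ is an isomorphism for $j\le n-3$ [15].

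**Proposition II.1 (The invariants).** *We have $\pi_i\Phi(\Sigma)\cong\pi_{i+1}(G_n,G_m)$. For $n\ge i+4$ this is $\pi_{i+1}(G,G_m)$, and adding an integrator induces a bijection on $\pi_i\Phi$.*

*Proof.* Write $x=(y,z)$, where $z$ collects the derivatives of $y$. Up to a permutation of coordinates, $F_k(y,z)=(k(y,z),z)$. Thus $F_k$ has no zero on the sphere exactly when $k(\cdot,0)$ has none on $\mathbb S^{m-1}$. The segment from $k$ to $|y|\,k(y/|y|,0)$ retracts these closed-loop fields onto suspensions.

After composing with fixed linear isomorphisms and normalizing, $\Phi(\Sigma)$ becomes the homotopy fibre of $G_m\to G_n$. By (1), adding an integrator acts by suspension on $G_n$, while on $k(\cdot,0)$ it only rescales one component. The five lemma completes the proof. ∎

A ***formal stabilizer*** is a self-similar feedback $k$ together with a path $X_s$, $s\in[0,1]$, of nonsingular self-similar fields such that $X_0=F_k$ and $X_1$ is stable. The fields $X_s$ need not be closed-loop fields, and $k$ need not stabilize. Denote the space of formal stabilizers by $\mathcal F_\Lambda(\Sigma)$.

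A formal stabilizer is *genuine* if every $X_s$ is stable. Shortening the path retracts the genuine ones onto $\mathcal S_\Lambda(\Sigma)$. Adding an integrator replaces $k$ by $k^+$, and the path by (1), from $H_1$ to $H_0$, followed by $X_s\oplus(-C)$.

Now append to $X_s$ the path (2) of $X_1$, restrict to the spheres of radius $\Lambda^t$ and rescale. This gives a loop in $\Phi(\Sigma)$, parametrized by $t\in\mathbb R/\mathbb Z$. Recording $X_1$ as well, we obtain a weak homotopy equivalence
$$\mathcal F_\Lambda(\Sigma)\simeq L\Phi(\Sigma)\times\mathcal V_\Lambda(n),\tag{3}$$
where $L$ denotes the free loop space. An inverse appends (2) in the opposite direction. The equivalence commutes, up to homotopy, with adding integrators.

If we disregard the plant, the dynamics on a sheet are easy to change.

**Lemma II.2 (Unconstrained lifting).** *Let a compact smooth family of fields $Z_\lambda$ reduce to $X_\lambda$. Every smooth homotopy $X_{\lambda,s}$ of the $X_\lambda$ lifts to a homotopy $Z_{\lambda,s}$ of the $Z_\lambda$ such that $Z_{\lambda,s}$ reduces to $X_{\lambda,s}$. Two lifts with the same initial fields are homotopic through lifts.*

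*Proof.* Exponential attraction provides a metric on the normal bundle of the sheet whose norm $\rho$ decreases exponentially along $Z_\lambda$ in a tubular neighbourhood. Use a metric connection to lift $X_{\lambda,s}-X_\lambda$ to a field tangent to the level sets of $\rho$. Multiply it by a cutoff equal to $1$ near the sheet and add it to $Z_\lambda$. This changes neither the decay of $\rho$ nor the field outside the tube.

For the last claim, regard the two lifts as a family over three sides of a square and apply the first claim. ∎

## III. On lifting homotopies to feedback

We now obtain a lift that consists of closed-loop fields.

**Theorem III.1 (Lifting by feedback).** *Let $P$ be a compact manifold of dimension $p$, possibly with boundary. Let $X_{\theta,s}$, $(\theta,s)\in P\times[0,1]$, be a smooth family of nonsingular self-similar fields on $\mathbb R^n$ with $X_{\theta,0}=F_{k_\theta}$. Add*
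$$r\ge n+m+2p+4$$
*integrators, distributed arbitrarily over the inputs. For sufficiently large successive gains, there is a homotopy $Z_{\theta,t}$ of closed-loop fields of $\Sigma^+$, starting at the corrected $F_{k_\theta^+}$, such that $Z_{\theta,t}$ reduces to $X_{\theta,c(t)}$. Here $c$ is continuous and nondecreasing, with $c(0)=0$ and $c(1)=1$.*

Making one prescribed sheet attracting is easy. The difficulty is to do so without creating recurrence where the local feedback meets the global one. We embed the whole homotopy as a cylinder and give the transition layer around it a drift in a single direction.

Put $N=n+r$. We work in $P\times Q_N$, treating $\theta$ as a constant state and omitting it from the notation. Let $F^+$ be the corrected $F_{k^+}$, and let $M_0$ be its sheet, which carries $X_0$.

### A. The cylinder

First add $p+2$ of the integrators and fix their gains. The resulting plant has a state $x'$ of dimension $n'=n+p+2$. Its closed loop appears in $Q_N$ as an attracting sheet $M'\supset M_0$, whose position does not depend on the remaining gains. Let $R\subset M'$ be the repeller dual to $M_0$. All orbits in $R$ tend to the origin.

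Extend $X_s$ to $s\in[-1,2]$. Let $h(x,s)=y+s\,g(x,s)\in\mathbb R^m$, where $g$ is smooth and self-similar in $x$. Define $\iota(x,s)\in\mathbb R^N$ by listing the Lie derivatives $X_s^{\,l}h_j$, for $l$ smaller than the length of the $j$-th chain of $\Sigma^+$. Then $\iota$ sends orbits of $X_s$ to trajectories of $\Sigma^+$, and $\iota(\cdot,0)$ parametrizes $M_0$.

For generic $g$ the following hold:

- **(K1)** the $x'$-component of $\iota$ never vanishes;
- **(K2)** $\iota$ embeds $Q_n\times[-1,2]$ in $Q_N$;
- **(K3)** for $s\ne0$, the image misses $M'$ and its tangent spaces meet $\operatorname{im}B$ only in $0$.

To see this, note that $X_s\neq0$. In flow-box coordinates, the components of $\iota$ are therefore distinct partial derivatives of $h$. For $s\ne0$, varying $g$ changes $\iota$ arbitrarily, and independently at distinct points of the quotient. It also changes $d\iota(\xi)$ arbitrarily for any $\xi\ne0$. The latter remains true at $s=0$ unless $\xi$ is tangent to that slice, which is already embedded. By parametric transversality, (K1)–(K3) follow from
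$$p+n+1<n',\qquad p+2n+2<N,\qquad p+2n+1<N-m,\qquad p+n+1+n'<N.$$

Let $\hat K$ be the image of $\iota$, let $M_s$ be its slices, and put $K=\bigcup_{0\le s\le1}M_s$. By (K1) and Lemma I.1(iii), large remaining gains place $K$ in the basin of $M'$. Fix a trap $\Omega$ for $F^+$ with
$$K\subset\operatorname{int}\Omega,\qquad \operatorname{Inv}(\Omega)=M'.$$

### B. A local model

The inputs of the trajectories in $\hat K$ define a smooth function on $\hat K$. Any smooth extension gives a closed-loop field that carries $X_s$ on each $M_s$. We adjust its normal derivative.

Along an orbit, trivialize the normal bundle of $\hat K$ by the linearized flow. The linearized plant becomes $\dot\xi=B(t)u$. A gain $u=\Gamma\xi$ makes $\xi^\top\Pi^{-1}\xi$ strictly decreasing, for $\Pi\succ0$, exactly when
$$B\,\Gamma\Pi+(B\,\Gamma\Pi)^\top-\dot\Pi\prec0.\tag{4}$$
By (C), a solution is
$$\Pi(t)=\int_t^{t+1}(1+t-t')B(t')B(t')^\top dt',\qquad \Gamma\Pi=-B^\top.$$
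These formulas define smooth tensors on $\hat K$. We obtain a closed-loop field $Y$ near $\hat K$ that carries $X_s$ on each $M_s$. We also obtain a normal norm $\rho$ such that, along $Y+Bu$,
$$\dot\rho\le-\gamma\rho+c_1|u|$$
for constants $\gamma,c_1>0$.

Inequality (4) is linear in $(\Pi,\Gamma\Pi)$, and every exponentially stabilizing gain satisfies it for some $\Pi$. Hence, for any compact invariant submanifold, *the stabilizing normal gains form a path-connected set*.

Next we construct an approximate first integral. Extend $s$ to a tubular neighbourhood of $\hat K$, and near $K$ set
$$\sigma=\frac1T\int_0^T s\circ\varphi_Y^t\,dt.$$
Then $\sigma=s$ on $\hat K$. Since $Ys=O(\rho)$ and $\rho$ decays exponentially, $|Y\sigma|\le c_2\rho/T$ with $c_2$ independent of $T$.

Let $\beta\in\mathbb R^m$ collect the derivatives of $\sigma$ along the input fields. By (C), along any orbit in $\hat K$ near $K$, the linearized plant can be steered from $0$ to $\partial_s\iota$ in unit time, with uniformly bounded states and inputs. During this motion $d\sigma$ changes by $1$. Hence
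$$1\le c_3/T+c_3\max|\beta|,$$
with $c_3$ independent of $T$. So there is $\delta>0$ such that, for all large $T$, $|\beta|$ reaches $2\delta$ on every such orbit segment.

Put $\kappa=\delta/(2c_1)$ and fix a large $T$ with $c_2/T\le\kappa\gamma/2$. Let $\psi$ be $\beta$ times a cutoff that vanishes exactly where $|\beta|\le\delta$. Then $\langle\psi,\beta\rangle\ge\delta|\psi|$, and $\psi$ is nonzero somewhere on each of these segments.

For a closed interval $I\subset[0,1]$, define
$$W_I=\operatorname{dist}(\sigma,I)+\kappa\rho.$$
Let $a$ be a scalar function with $a\ge0$ where $\sigma>\max I$ and $a\le0$ where $\sigma<\min I$. Along orbits of $Y-aB\psi$, for almost all times,
$$\dot W_I\le-\tfrac12\kappa\gamma\rho-\tfrac12\delta|a||\psi|\quad\text{if }\sigma\notin I,\tag{5}$$
$$\dot W_I\le-\kappa\gamma\rho+\kappa c_1|a||\psi|\quad\text{if }\sigma\in I.\tag{6}$$

**Lemma III.2 (Drift).** *Let $c\in[0,1]$ and $a=\lambda(\sigma-c)$, with $\lambda$ a smooth positive function. For $Y-aB\psi$, the slice $M_c$ is exponentially attracting. It attracts every orbit that stays in a small compact neighbourhood of $K$.*

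*Proof.* For $I=\{c\}$, inequality (5) holds at almost all times, since $a=0$ where $\sigma=c$. On the limit set of such an orbit we thus have $\rho=0$ and $(\sigma-c)\psi=0$. The limit set consists of orbits of $Y$ in $\hat K$. On each of them $\sigma$ is constant and $\psi\not\equiv0$, so $\sigma=c$.

The linearization of $W_{\{c\}}$ is a norm on the normal bundle of $M_c$ and satisfies the linearized inequality (5). It therefore decreases strictly over every unit time interval. Compactness gives exponential decay. ∎

Our local model is
$$F^*=Y-\sigma B\psi.$$

### C. Inserting the model

Call a smooth closed-loop field *good* if:

- it equals $F^+$ outside $\operatorname{int}\Omega$ and near $R$;
- it carries $X_0$ on $M_0$, which is exponentially attracting;
- $(M_0,R)$ splits $\operatorname{Inv}(\Omega)$.

The field $F^+$ is good, and good fields reduce to $X_0$. Goodness persists under small changes of the feedback in $\Omega$ that vanish near $M_0\cup R$.

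For a good field, each orbit in $\operatorname{Inv}(\Omega)\setminus M_0$ lies in $M'$ for all sufficiently negative times. Indeed, it is then close to $R$, so it agrees with an orbit of $F^+$ that stays in $\Omega$ in backward time.

**Lemma III.3 (No returns).** *Let $Z$ be good. Let $D$ be a closed set containing the complement of $\operatorname{int}\Omega$ and a neighbourhood of $M_0\cup R$. After an arbitrarily small change of the feedback that vanishes on $D$, every orbit segment from $K\cup M'$ to $K$ lies in $D$.*

*Proof.* An orbit with a point outside $D$ is not periodic, since $Z$ is good. Varying the feedback near that point therefore produces an arbitrary input variation on a short time interval. By (C), the endpoint of the segment depends submersively on the feedback.

By parametric transversality, for a residual set of small changes the equation $\varphi^t(w)=w'$ is transverse along all segments that leave $D$. Here $w\in K\cup M'$ and $w'\in K$. There are $N$ equations and at most
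$$p+n'+1+(n+1)=2n+2p+4<N$$
unknowns, so there is no solution. ∎

**Proposition III.4 (Insertion).** *There is a path of good fields from $F^+$ to a field that equals $F^*$ near $K$.*

*Proof.* Throughout, $Z$ denotes the current field.

*Step 1: near $M_0$.* The fields $F^+$ and $F^*$ agree on $M_0$, and both make it exponentially attracting. Join their normal gains by a path of stabilizing gains. A fine subdivision gives finitely many closed-loop fields near $M_0$, from $F^+$ to $F^*$, such that consecutive ones decrease a common normal quadratic form.

Pass from each field to the next using a cutoff supported in a small sublevel set of that form, chosen where the previous replacement is complete. All intermediate fields are good. At the end, $Z=F^*$ on a small trap $U_0$ around $M_0$.

*Step 2: insertion along a transient set.* Let $J\subset K\setminus\operatorname{int}U_0$ be compact. Suppose that $J$ contains no forward orbit of $Y$, and that no orbit segment of $Z$ of positive duration runs from $K\cup M'$ to $J$. We claim that
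$$Z+\chi(F^*-Z)$$
is good for every cutoff $\chi$ supported sufficiently close to $J$.

The second assumption shows that $J$ misses $\operatorname{Inv}(\Omega)$. Choose a trap $U$ around $\operatorname{Inv}(\Omega)$ that misses $J$. It suffices to show that no forward orbit of the new field stays in $\Omega\setminus\operatorname{int}U$, for then $\operatorname{Inv}(\Omega)$ is unchanged.

Suppose such orbits exist for cutoffs whose supports shrink to $J$. By the convergence theorem for differential inclusions [16], a subsequence converges to a curve $w(t)$ in $\Omega\setminus\operatorname{int}U$, $t\ge0$. Its velocity is $Z$ off $J$ and, almost everywhere, lies on the segment from $Z$ to $F^*$ on $J$.

The times spent in $J$ form an interval, because a gap would be an orbit segment of $Z$ from $J$ to $J$. Almost everywhere in that interval, $\dot w$ is tangent to $K$ and $\dot w-Y\in\operatorname{im}B$. By (K3), $\dot w=Y$ there, so the interval is bounded. Afterwards $w$ follows $Z$ and enters $\operatorname{int}U$, a contradiction.

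The claim also applies to $t\chi$, $t\in[0,1]$. Thus we can achieve $Z=F^*$ on $J$ along a path of good fields. The field does not change where this equality already holds.

*Step 3: two transient sets suffice.* Each forward orbit of $Y$ in $K\setminus\operatorname{int}U_0$ meets $\{\sigma\psi\ne0\}$. By compactness, finitely many compact discs in $K\cap\{\sigma\psi\neq0\}$, transverse to $Y$, meet all these orbits. Let $\Delta\subset\{\sigma\psi\ne0\}$ be a closed neighbourhood of the discs in $K$, so small that it contains no forward orbit of $Y$. Put
$$J_1=\Delta\setminus\operatorname{int}U_0,\qquad J_2=K\setminus(\operatorname{int}U_0\cup\operatorname{int}_K\Delta).$$
Neither set contains a forward orbit of $Y$.

Let $D_0$ be the union of the complement of $\operatorname{int}\Omega$ and a small closed neighbourhood of $R$. Apply Lemma III.3 with $D=D_0\cup U_0$. A segment of positive duration ending in $J_1$ cannot lie in $D$, since $U_0$ is a trap. Hence Step 2 applies to $J_1$.

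Now apply Lemma III.3 with $D=D_0\cup U_0\cup\Delta$. On $\Delta$ we have $Z=F^*$, which is nowhere tangent to $K$ by (K3). So a segment of positive duration ending in $J_2$ cannot lie in $D$, and Step 2 applies to $J_2$.

We now have $Z=F^*$ on $K$ and near $M_0$. A final, arbitrarily $C^0$-small change gives equality near $K$. ∎

### D. Moving the sheet

*Proof of Theorem III.1.* Start with the path of Proposition III.4 and let $Z$ be its endpoint.

*Step 1: excursions do not return.* Choose
$$O=\{\rho\le2\eta,\ \operatorname{dist}(\sigma,[0,1])\le\eta'\},\qquad 2\kappa\eta<\eta',$$
inside the region where $Z=F^*$ and disjoint from $D_0$. Apply Lemma III.3 with $D=D_0\cup(O\cap\{\rho\le\eta\})$. Within $O$, the perturbation is supported where $\rho\ge\eta$. We take it so small that (5) persists with $\frac14\kappa\gamma\rho$ in place of $\frac12\kappa\gamma\rho$. The conclusions of Lemma III.2 persist as well.

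An orbit starting in $K$ cannot reach $\partial O$ without leaving $D$. Indeed, as long as $\rho\le\eta$, inequality (5) keeps $W_{[0,1]}\le\kappa\eta<\eta'$. Thus no orbit segment from $K$ to $K$ touches $\partial O$. Moreover $K\cap\operatorname{Inv}(\Omega)=M_0$, since an orbit coming from $R$ must leave $D$ to reach $K$.

Let $U_1\subset O\cap\{\rho<\eta\}$ be a small sublevel set of $W_{\{0\}}$. We claim that $K$ has a neighbourhood $O'\subset O\cap\{\rho<\eta\}$ such that no orbit segment starts in $O'$, touches $\partial O$ and ends in $O'\setminus U_1$.

Otherwise, shrink $O'$ to $K$ and pass to a limit. If the durations stay bounded, we obtain a segment from $K$ to $K$ touching $\partial O$. If they do not, we obtain a point of $K\setminus M_0$ whose backward orbit stays in $\Omega$. Both have been excluded.

*Step 2: slowing the drift.* Take a cutoff $\chi$ supported in $O'$ and equal to $1$ near $K$. For $0<\varepsilon\le1$, set
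$$Z^\varepsilon=Z+(1-\varepsilon)\chi\sigma B\psi.$$
In $O$ this corresponds to $a=(1-\chi+\varepsilon\chi)\sigma$, so $U_1$ is forward invariant by (5).

By Step 1, every orbit in $\Omega$ either eventually stays in $O$ or eventually avoids the support of $\chi$. In the first case it tends to $M_0$, by Lemma III.2. In the second it is eventually an orbit of the good field $Z$. Hence every $Z^\varepsilon$ reduces to $X_0$. Note that $\chi$ does not depend on $\varepsilon$.

*Step 3: redirecting the drift.* Write $W=W_{[0,1]}$ and choose $\mu>0$ such that $\chi=1$ on $\{W\le4\mu\}$. Let $\chi'$ be a cutoff equal to $1$ on $\{W\le2\mu\}$ and supported in $\{W<3\mu\}$. For $c\in[0,1]$, set
$$Z^{\varepsilon,c}=Z^\varepsilon+\varepsilon c\,\chi'B\psi.$$
On $\{W\le4\mu\}$ this corresponds to $a=\varepsilon(\sigma-c\chi')$, which has the signs required for $I=[0,1]$.

Fix $\varepsilon$ so small that the right-hand side of (6) is at most $-\gamma\mu/2$ wherever $\sigma\in[0,1]$ and $\mu\le W\le4\mu$. By (5) and (6), the sublevel sets of $W$ between $\mu$ and $4\mu$ are forward invariant. The limit-set argument of Lemma III.2 shows that every orbit in $\{W\le4\mu\}$ enters $\{W<2\mu\}$. There $a=\varepsilon(\sigma-c)$, so the orbit tends to the exponentially attracting slice $M_c$.

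Orbits that never enter $\{W\le4\mu\}$ are orbits of $Z^\varepsilon$ not attracted to $M_0$, so they tend to the origin. Thus $Z^{\varepsilon,c}$ reduces to $X_c$.

The required homotopy consists of the path of Proposition III.4, the passage from $Z^1$ to $Z^\varepsilon$, and the passage from $c=0$ to $c=1$. ∎

## IV. On continuation

**Theorem IV.1 (Homotopy principle).** *Let $P$ be a compact $p$-manifold and let $f:P\to\mathcal F_\Lambda(\Sigma)$ be genuine on $\partial P$. After adding any $r\ge n+m+2p+4$ integrators, $f$ is homotopic to a family of stabilizing feedbacks, through families that are genuine on $\partial P$. Consequently, the map*
$$\mathcal S_\Lambda(\Sigma)\to L\Phi(\Sigma)\times\mathcal V_\Lambda(n)$$
*induces a bijection on path components, and isomorphisms on all homotopy groups, in the direct limit under adding integrators.*

*Proof.* We may assume that $f(\theta)=(k_\theta,X_{\theta,\cdot})$ is smooth. There are two lifts of $X_{\theta,\cdot}$, up to reparametrization, that start at $F^+$. The first is the path of the extended formal stabilizer, corrected as in Lemma I.1. The second is the path $Z_{\theta,\cdot}$ of Theorem III.1.

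By Lemma II.2, these are homotopic through lifts. All fields in this homotopy are nonsingular. They are stable at the end of each path, and along the whole path when $\theta\in\partial P$. We may therefore replace the first lift by the second.

The second lift consists of closed-loop fields. Moving the feedback along it, and keeping the remainder of the path, deforms the family into $\mathcal S_\Lambda(\Sigma^+)$. The last assertion follows from (3) by taking $P$ to be a disc. ∎

A plant of high order is obtained from one of low order by adding integrators. The principle therefore has consequences for a fixed plant and for all of its continuous stabilizing feedbacks.

**Theorem IV.2 (Homotopy groups of the stabilizing set).** *Let $i\ge0$ and $n\ge3m+4i+10$. For every plant with $n$ states and $m$ inputs,*
$$\tau_*:\pi_i\,\mathcal S(\Sigma)\to\pi_{i+1}(G,G_m)$$
*is surjective. Every element is attained by a family of globally Lipschitz, globally exponentially stabilizing feedbacks whose closed-loop fields form a null-homotopic family in $\mathcal V(n)$.*

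*Proof.* Shorten the chains of $\Sigma$ to obtain a plant $\Sigma_0$ with $m$ inputs and $n_0=m+i+3$ states. By Proposition II.1, the given element is represented by a map from the $i$-disc to $\Phi(\Sigma_0)$ that sends the boundary to the base point.

Extend all its data homogeneously from the unit sphere. This gives a family of formal stabilizers whose paths end at $-\mathrm{id}$. It is genuine on the boundary, because (2) takes a Hurwitz matrix through Hurwitz matrices.

Since $n-n_0\ge n_0+m+2i+4$, Theorem IV.1 deforms the extended family into $\mathcal S_\Lambda(\Sigma)$. Attaching the track of the boundary gives a based class. The deformation preserves both components of (3), which proves both claims. ∎

For $m=1$ the target is $\pi_{i+1}^s$. Thus a single-input plant of high order has a disconnected stabilizing set, and the groups $\pi_1,\pi_2,\pi_6$ of that set surject onto $\mathbb Z/2$, $\mathbb Z/24$ and $\mathbb Z/240$.

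For $m\ge2$ we obtain infinite groups. The group $\pi_i(G_m)$ is infinite for $i=m-1$ when $m$ is even, and for $i=2m-3$ when $m\ge3$ is odd [17]. Since $\pi_i(G)$ is finite, $\pi_i\,\mathcal S(\Sigma)$ is infinite in these degrees once $n\ge3m+4i+10$. In particular, every two-input plant with $n\ge20$ has a stabilizing set with infinite fundamental group.

We turn to individual feedbacks and, for definiteness, let $\Lambda$ range over the powers of $2$.

- For $m=1$ and $n\ge4$, the ***sign*** of $k$ is the component of $\tau(k)$ in $\pi_0\Phi(\Sigma)=\mathbb Z/2$.
- For $m=2$, the vector $k(ty,0)\in\mathbb R^2\setminus\{0\}$ makes a whole number of turns as $t$ runs from $1$ to $\Lambda$. This number does not depend on $y\neq0$. Dividing it by $\log_2\Lambda$ gives the ***rotation number*** of $k$.

Neither invariant changes when $\Lambda$ is replaced by one of its powers.

**Theorem IV.3 (Classification).** *Let $n\ge6$, let $k,k'$ be self-similar stabilizing feedbacks for $\Sigma$, and add any $r\ge n+m+6$ integrators. The extensions $k^+$ and $k'^+$ are joined by a path in $\mathcal S_\Lambda(\Sigma^+)$, for some power $\Lambda$ of $2$,*

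- *for $m=1$, if and only if $k$ and $k'$ have the same sign;*
- *for $m=2$, if and only if they have the same rotation number;*
- *for $m\ge3$, always.*

*If $n\ge18$, both signs occur for $m=1$ and every rational rotation number occurs for $m=2$.*

*Proof.* The invariants are constant along paths and unchanged by adding integrators. This proves necessity. For sufficiency, by Theorem IV.1 with $P=[0,1]$, it is enough to join the images of $k$ and $k'$ in both factors of (3). We may pass to a power of $\Lambda$.

*The factor $\mathcal V_\Lambda(n)$.* This is a periodic version of the argument in [5]. Take a smooth stable field and a sublevel set of a smooth Lyapunov function. Removing a small ball leaves a simply connected h-cobordism, which is a product because $n\ge6$ [18]. Hence an isotopy supported in a compact shell carries the level set to a round sphere.

After passing to a power of $\Lambda$, extend this isotopy self-similarly and use it to transport the field. The field now points inward on a geometric sequence of spheres. On each shell between consecutive spheres it decreases a function that has no critical points and is constant on each boundary sphere. By Cerf's pseudoisotopy theorem, such functions form a path-connected space for $n\ge6$ [19]. The fields decreasing a given function form a convex set, and so do the inward boundary values. We can therefore deform the field to $-\mathrm{id}$ in $\mathcal V_\Lambda(n)$.

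*The factor $L\Phi(\Sigma)$.* Replacing $\Lambda$ by $\Lambda^j$ traverses the loops $j$ times. The group $\pi_1(G_m)$ is $0$, $\mathbb Z$ or $\mathbb Z/2$ according as $m=1$, $m=2$ or $m\ge3$. It surjects onto $\pi_1(G)$ for $m\ge2$. By Proposition II.1, $\Phi(\Sigma)$ has two components for $m=1$ and one otherwise.

For $m\ne2$, each component has finite fundamental group, so the loops become trivial after iteration. For $m=2$, the number of turns defines a homomorphism $\pi_1\Phi(\Sigma)\to\mathbb Z$ with image $2\mathbb Z$ and central kernel $\mathbb Z/2$. Loops with the same number of turns thus become homotopic after doubling. This proves sufficiency.

For the last assertion, shorten $\Sigma$ to six states. Choose a loop in $\Phi$ and a ratio $\Lambda$ that give the desired invariant, and pair the loop with $-\mathrm{id}$ in (3). Theorem IV.1 with $P$ a point realizes it, since $n-6\ge6+m+4$. ∎

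**Remark IV.4 (Infinitely many components).** Give the globally Lipschitz, globally exponentially stabilizing feedbacks the norm $\sup_{x\ne0}|k(x)|/|x|$. Along a path in this space, $|k(y,0)|/|y|$ is bounded away from zero. The argument of $k(ty,0)$ therefore changes by an amount that is bounded uniformly in $t>0$. So for $m=2$ and $n\ge18$, feedbacks with different rotation numbers lie in different path components, and there are infinitely many.

Finally, the Hautus-like test of [3] shows that homogeneous feedbacks carry no obstruction.

**Corollary IV.5 (Homogeneous feedback).** *Let $n\ge6$ and let $k$ be a Lipschitz stabilizing feedback with $k(tx)=tk(x)$ for all $t>0$. After adding $n+m+6$ integrators, $k$ can be deformed into a linear feedback through globally exponentially stabilizing feedbacks.*

*Proof.* For $m=2$ the rotation number is zero, so by Theorem IV.3 only $m=1$ needs attention. For $\lambda\ge0$, the field $F_k-\lambda\,\mathrm{id}$ has flow $e^{-\lambda t}\varphi^t$ and is stable. Hence the segment from $F_k$ to $-\mathrm{id}$ lies in $\mathcal V(n)$, and it may replace (2) in the definition of the sign.

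For any homogeneous feedback, this segment is nonsingular exactly when $F_k(x)\ne\lambda x$ for all $\lambda\ge0$ and $x\ne0$. With $x_\lambda=(1,\lambda,\dots,\lambda^{n-1})$, the condition reads $\pm k(\pm x_\lambda)\ne\lambda^n$. By continuity from large $\lambda$, it is equivalent to $\pm k(\pm x_\lambda)<\lambda^n$ for all $\lambda\ge0$. This condition is convex in $k$ and holds for linear stabilizing feedbacks. So $k$ has the same sign as they do. ∎

## V. Conclusion and future work

For self-similar feedbacks of a linear plant, and after adding integrators, continuation reduces to two separate problems. One is the unconstrained problem for vector fields. The other is the homotopy theory of the pair $(G,G_m)$, which records how the plant restricts equilibria. The second already shows up in the full stabilizing set of every plant of sufficiently high order.

We have not shown that the invariants are complete without added integrators, or for feedbacks that are not self-similar. The integrators provide room for general position, and our bounds on their number are unlikely to be sharp. It would be particularly interesting to know whether $\mathcal S(\Sigma)$ is path-connected for every plant of high order with at least two inputs.

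## References

[1] J.-M. Coron, "A necessary condition for feedback stabilization," *Syst. Control Lett.*, vol. 14, 1990.

[2] C. Conley, *Isolated Invariant Sets and the Morse Index*. AMS, 1978.

[3] W. Jongeneel and R. Schwan, "On continuation and convex Lyapunov functions," *IEEE Trans. Autom. Control*, vol. 69, no. 10, 2024.

[4] W. Jongeneel, "Asymptotic stability equals exponential stability—while you twist your eyes," *Syst. Control Lett.*, vol. 208, 2026.

[5] M. D. Kvalheim, "Differential topology of the spaces of asymptotically stable vector fields and Lyapunov functions," arXiv:2503.10828, 2025.

[6] J. Bu, A. Mesbahi and M. Mesbahi, "On topological and metrical properties of stabilizing feedback gains: the MIMO case," arXiv:1904.02737, 2019.

[7] C. Prieur and L. Praly, "Uniting local and global controllers," *Proc. IEEE Conf. Decis. Control*, 1999.

[8] J.-M. Coron and L. Praly, "Adding an integrator for the stabilization problem," *Syst. Control Lett.*, vol. 17, 1991.

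[9] F. Takens, "Detecting strange attractors in turbulence," *Lecture Notes in Math.*, vol. 898, 1981.

[10] D. Aeyels, "Generic observability of differentiable systems," *SIAM J. Control Optim.*, vol. 19, 1981.

[11] D. L. Kleinman, "An easy way to stabilize a linear constant system," *IEEE Trans. Autom. Control*, vol. 15, 1970.

[12] V. Jurdjevic and J. P. Quinn, "Controllability and stability," *J. Differ. Equ.*, vol. 28, 1978.

[13] M. Gromov, *Partial Differential Relations*. Springer, 1986.

[14] F. W. Wilson, "Smoothing derivatives of functions and applications," *Trans. Amer. Math. Soc.*, vol. 139, 1969.

[15] I. Madsen and R. J. Milgram, *The Classifying Spaces for Surgery and Cobordism of Manifolds*. Princeton Univ. Press, 1979.

[16] J.-P. Aubin and A. Cellina, *Differential Inclusions*. Springer, 1984.

[17] S. B. Smith, "The homotopy theory of function spaces: a survey," *Contemp. Math.*, vol. 519, 2010.

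[18] J. Milnor, *Lectures on the h-Cobordism Theorem*. Princeton Univ. Press, 1965.

[19] J. Cerf, "La stratification naturelle des espaces de fonctions différentiables réelles et le théorème de la pseudo-isotopie," *Publ. Math. IHÉS*, vol. 39, 1970.
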